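# Optimal Estimation of Wasserstein Distance Matrices on a Tree under the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted UniFrac distance is a biased estimator of the Wasserstein distance on a phylogenetic tree, and bias correction is known to lower its risk by a logarithmic factor. UniFrac is, however, a metric, and its corrected versions need not be. We determine what it costs to keep the triangle inequality. For every tree, every sequencing depth $n$ and every number $m$ of samples, we find, up to universal constants, the minimax risk among estimators of the distance matrix that always return a metric. For balanced binary trees with $s\le n$ nodes and unit branch lengths, the rate is $s/\{n\log(3+s/\log m)\}$. The constraint is therefore free in moderate studies and removes the whole gain in exponentially large ones. We also find the optimal trade-off between risk and the probability of a violated triangle. Finally, among estimators that are metrics on count vectors, UniFrac is asymptotically minimax, including the constant, uniformly over all trees as $n/s\to\infty$.

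*Keywords:* Distance matrix; Non-smooth functional; Phylogenetic tree; Triangle inequality.

## 1 Introduction

A microbiome study is often summarized by the matrix of distances between its samples, which is then used for ordination, clustering and testing. A standard choice is the weighted UniFrac distance (Lozupone et al., 2007). Evans and Matsen (2012) identified it as the Wasserstein distance on the phylogenetic tree between two empirical read distributions.

Wang, Cai, and Li (2021) showed that this plug-in estimator is suboptimal. Consider binary trees with $s$ nodes and height $d$, and put $h=\log_2(2^{d+2}/s)$. With $n$ reads per sample, the plug-in estimator has risk of order $sh/n$. Their moment-screening estimator attains the optimal order $sh/(n\log n)$ when $\log n\lesssim\log(s/d)$. They applied it to each pair of 34 samples and used the resulting array as a distance matrix.

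Nothing guarantees that such an array is a metric, although clustering guarantees, metric search and Euclidean embeddings all rely on this. We ask two questions: 1) how much of the gain from bias correction survives if the estimated matrix must be a metric? 2) can any metric on count vectors improve on UniFrac?

We answer the first question for each tree, with arbitrary branch lengths. Over the class above, in the range where consistent estimation is possible, the minimax risk for $m$ samples is of order
$$
\frac{sh}{n\log\left(3+\dfrac{s}{h\log m}\right)}. \tag{1}
$$
The loss concerns one entry at a time, so the dependence on $m$ comes entirely from the triangle inequality. The answer to the second question is negative when $n\gg s$: no metric improves on the maximum risk of UniFrac, even by a constant factor.

Bias reduction for non-smooth functionals goes back to Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011). The closest earlier negative result we know is Lemma 8 of Jiao, Han, and Weissman (2018). It shows that plugging any estimate of $P$ that does not depend on $Q$ into $\|P-Q\|_1$ cannot beat the empirical rate. That result restricts the form of the estimator. Here the estimator may use all $m$ samples in any way, and it does beat the empirical rate. Repairing a given dissimilarity matrix is a classical problem (Gower and Legendre, 1986; Brickell et al., 2008), and Zhang, Wahba, and Yuan (2016) estimate Euclidean distance matrices from noisy entries. These works do not address the minimax cost of the constraint.

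Section 2 gives the model, Section 3 the estimator and Section 4 the minimax rate. Section 5 treats estimators that see only two samples at a time. All proofs are in the Supplementary Materials following Section 6.

## 2 Distance Matrices and Metric Estimators

### 2.1 The Multinomial Model

Let $T=(V,E)$ be a finite tree with root $\rho$, at least one branch, and branch lengths $L_e>0$. The clade $\tau(e)$ is the set of nodes below $e$. For $x\in\mathbb R^V$ write
$$
x_e=\sum_{v\in\tau(e)}x_v,\qquad \|x\|=\sum_{e\in E}L_e|x_e|.
$$
The Wasserstein distance between distributions on $V$ is $D(P,Q)=\|P-Q\|$. We observe independent count vectors $X_i\sim\mathrm{Multi}(n;P_i)$ for $i=1,\dots,m$, where $m\ge3$. The depth $n$ is fixed, as it is after rarefaction. The UniFrac estimator is $\|X_i-X_j\|/n$.

An estimator $\hat D=(\hat D_{ij})$ is *metric* if, for all data, it is symmetric and nonnegative, has zero diagonal, and satisfies $\hat D_{ik}\le\hat D_{ij}+\hat D_{jk}$. Define
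$$
R(\hat D)=\sup_{P_1,\dots,P_m}\ \max_{i<j}\ \mathbb E\big(\hat D_{ij}-D(P_i,P_j)\big)^2,\qquad R_m^*(T)=\inf_{\hat D\text{ metric}}R(\hat D).
$$
Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ are positive and universal.

### 2.2 A Complexity Measure of the Tree

For $t\ge1$ and $x>0$ let
$$
w(x)=\log\Big(3+\frac1{tx}\Big),\qquad \sigma(x)=\sqrt{\frac{x}{n\,w(x)}},\qquad \phi(x)=\min\{x,\sigma(x)\},
$$
with $\sigma(0)=\phi(0)=0$, and put
$$
\Phi_t=\Phi_t(T)=\max_P\sum_{e\in E}L_e\,\phi(P_e).
$$
The function $w>1$ decreases and $xw(x)$ increases. Hence $\phi$ increases, while $\phi(x)/x$ is nonincreasing and equals one near zero. We also have
$$
w(x)/w(y)\le1+|\log(x/y)|. \tag{2}
$$

## 3 A Bias-corrected Metric Estimator

### 3.1 Bias Reduction on a Single Branch

We first trade bias against sensitivity to a single read. For $r\ge9$ put $\omega^2=\frac12\log r$ and
$$
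g(x)=\frac2\pi\int_0^\omega\frac{1-\exp(u^2/2)\cos(ux)}{u^2}\,du,\qquad H(x,y)=g\Big(\frac{x+y}{\sqrt2}\Big)\,g\Big(\frac{x-y}{\sqrt2}\Big).
$$
For integers $k,l\ge0$ let $F_r(k,l)=\mathbb EH(\chi_{2k+1},\chi'_{2l+1})$, where the arguments are independent chi variables with the indicated degrees of freedom.

**Proposition 1.** *The function $F_r$ is symmetric, and $|F_r(k+1,l)-F_r(k,l)|\le Cr$. If $U,U'$ are independent Poisson variables with means $\lambda,\lambda'$, then*
$$
\big|\mathbb EF_r(U,U')-|\lambda-\lambda'|\big|\le C\min\Big\{\lambda+\lambda',\sqrt{(\lambda+\lambda')/\log r}\Big\}.
$$

The construction combines the trigonometric approximation of Lepski, Nemirovski, and Spokoiny (1999) with the square-root factorization of $|\lambda-\lambda'|$ used by Jiao, Han, and Weissman (2018). Bounded sensitivity will give exponential concentration, as in Acharya et al. (2017).

### 3.2 Allocating the Correction across Branches

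One read affects every branch above it, so the sensitivities must be controlled along paths. Let the distribution $\mu$ maximize the concave function
$$
P\mapsto\sum_eL_e\int_0^{P_e}\frac{\phi(x)}x\,dx. \tag{3}
$$
Put $r(x)=\sqrt{n/t}\,\phi(x)/x$, extended continuously to zero, and $r_e=r(\mu_e)$. These numbers do not depend on the data.

**Proposition 2.** *For every node $v$ and all distributions $P,Q$,*
$$
\sum_{e:\,v\in\tau(e)}L_er_e\le\sqrt{n/t}\;\Phi_t,\qquad
\sum_eL_e\min\left\{P_e+Q_e,\sqrt{\frac{P_e+Q_e}{n\log(3+r_e)}}\right\}\le C\Phi_t.
$$

### 3.3 The Estimator

The last step below is the classical additive constant (Gower and Legendre, 1986).

**Algorithm 1.**

1. With $t=\log m$, compute the $r_e$. Set $E_1=\{e:r_e\ge9\}$ and $E_0=E\setminus E_1$.
2. For $i\ne j$ compute
$$
\hat D^0_{ij}=\frac1n\sum_{e\in E_0}L_e|X_{i,e}-X_{j,e}|,\qquad \hat D^1_{ij}=\frac1n\sum_{e\in E_1}L_eF_{r_e}(X_{i,e},X_{j,e}).
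$$
3. Find the least $\hat c\ge0$ for which the off-diagonal entries $\hat D^1_{ij}+\hat c$ form a metric. Return $\hat D_{ij}=\hat D^0_{ij}+\hat D^1_{ij}+\hat c$ for $i\ne j$.

## 4 Theoretical Properties

**Theorem 1.** *For every $T$, $n\ge1$ and $m\ge3$, Algorithm 1 is a metric estimator with $R(\hat D)\le C\,\Phi_{\log m}(T)^2$. The same bound is attained by an estimator whose output always embeds isometrically in $\ell_1$.*

The second assertion matters for ordination, because the entrywise square root of an $\ell_1$ metric is Euclidean. The next theorem shows that the bound is optimal even when only the triangle inequality is required.

**Theorem 2.** *For every $T$, $n\ge1$ and $m\ge3$, we have $R^*_m(T)\ge c\,\Phi_{\log m}(T)^2$.*

Together, the theorems give
$$
R_m^*(T)\asymp\max_P\left(\sum_{e\in E}L_e\min\left\{P_e,\ \sqrt{\frac{P_e}{n\log\{3+1/(P_e\log m)\}}}\right\}\right)^2.
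$$
In this formula, only clades of mass well below $1/\log m$ benefit from bias correction. At $m=3$ the constraint is immaterial, since an additive constant repairs any estimate at the price of a constant factor in risk. For $\log m\ge n$, Algorithm 1 is UniFrac itself.

Let $\mathcal T(s,d)$ be the class of Wang, Cai, and Li (2021): binary trees with at most $s$ nodes, height at most $d$, and $1\le L_e\le M$.

**Corollary 1.** *Suppose $s\ge4$, $\log_2s\le d\le Ms$ and $n\log\{3+s/(h\log m)\}\ge s/h$. Then $\sup_{T\in\mathcal T(s,d)}R_m^*(T)$ has the order (1), with constants depending only on $M$.*

The rate moves between two regimes.

- If $\log m\le(s/h)^{1-\epsilon}$ for a fixed $\epsilon>0$, the triangle inequality costs only a constant factor.
- If $\log m\gtrsim s/h$, no metric estimator improves on the UniFrac rate $sh/n$.

The lower bound rests on three weakly dependent samples. Each pair has a valid explanation within the model, but the three explanations are incompatible with the triangle inequality.

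**Proposition 3.** *There are universal $c_2,C_2>0$ and, for each $\eta>0$, a constant $c(\eta)>0$ with the following property. For all $T$, $n$ and $t\ge1$, there are a number $\Delta\ge c(\eta)\Phi_t$, identically distributed count vectors $X_1,X_2,X_3$, and random variables $D_{12},D_{23},D_{13}$ such that:*

1. *each $(X_i,X_j,D_{ij})$ has the law of $(X,Y,D(P,Q))$ under some prior on $(P,Q)$, where $X\sim\mathrm{Multi}(n;P)$ and $Y\sim\mathrm{Multi}(n;Q)$ are conditionally independent;*
2. *$\mathbb E(D_{13}-D_{12}-D_{23})\ge c_2\Delta$ and $\mathbb ED_{ij}^2\le C_2\Delta^2$;*
3. *the Kullback–Leibler divergence of the law of $(X_1,X_2,X_3)$ from the product of its marginals is at most $\eta t$.*

Among $\exp(t)$ samples, an estimator examining any two of these cannot detect that the third is related to them. An accurate estimator must therefore follow all three explanations at once.

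## 5 Estimation from Two Samples at a Time

The entries produced by Algorithm 1 can change when a sample is added to the study. One may prefer a *pairwise* estimator $\hat D_{ij}=\hat D(X_i,X_j)$, given by one symmetric nonnegative function. Its violation probability is
$$
\sup_{P_1,P_2,P_3}\mathbb P\big\{\hat D(X_1,X_3)>\hat D(X_1,X_2)+\hat D(X_2,X_3)\big\}.
$$

**Theorem 3.** *There is a universal $\delta_0>0$ such that, for all $T$, $n$ and $0<\delta\le\delta_0$, the minimax risk among pairwise estimators with violation probability at most $\delta$ is of order $\Phi_{\log(1/\delta)}(T)^2$.*

Over $\mathcal T(s,d)$, in the range of Corollary 1, violations can thus be made as rare as $\exp\{-(s/h)^{1-\epsilon}\}$ at no cost in rate. If they are forbidden altogether, even the constant of UniFrac cannot be improved.

Let $B_P$ be a centered Gaussian vector with covariance $\mathrm{diag}(P)-PP^\top$, and put $\gamma^2=\max_P\mathbb E\|B_P\|^2$. Up to scaling, $\|B_P\|$ is the null limit of UniFrac (Evans and Matsen, 2012; Sommerfeld and Munk, 2018).

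**Theorem 4.** *Let $T$ be any tree with $s\le n$ nodes. The risk of UniFrac is at most $(2\gamma^2/n)\{1+C(s/n)^{1/4}\}$. Every pairwise estimator that satisfies the triangle inequality for all count vectors has*
$$
R(\hat D)\ge\frac{2\gamma^2}{n}\big\{1-C(s/n)^{1/8}\big\}.
$$

The lower bound covers every method that transforms each sample separately, by pseudocounts, shrinkage or a fixed embedding, and then applies any metric.

## 6 Concluding Remarks

The suboptimality of UniFrac is a consequence of its being a metric on count vectors. Bias correction is nevertheless compatible with a metric on the samples actually observed, provided that their number is not too large.

Our results concern maximum risk. The constants in Algorithm 1 have not been tuned, and we make no claim about its numerical performance. Theorem 2 also uses the requirement that every entry be accurate. The optimal rate for a loss averaged over entries remains open.

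## Supplementary Materials

For a random vector $\xi$ write $\|\xi\|_*=(\mathbb E\|\xi\|^2)^{1/2}$. Minkowski's inequality gives $\|\xi\|_*\le\sum_eL_e(\mathbb E\xi_e^2)^{1/2}$.

### S.1 The Upper Bound

**Proof of Proposition 1.** Since $g$ is even, $H$ is symmetric and even in each argument. A noncentral chi-square law is a Poisson mixture of central ones, so $\chi_{2U+1}$ has the law of $|N(\sqrt{2\lambda},1)|$. Rotating the two independent Gaussian noises gives
$$
\mathbb EF_r(U,U')=\bar g(\sqrt\lambda+\sqrt{\lambda'})\,\bar g(\sqrt\lambda-\sqrt{\lambda'}),\qquad \bar g(x)=\frac2\pi\int_0^\omega\frac{1-\cos ux}{u^2}\,du.
$$
The bias bound follows from $0\le\bar g(x)\le|x|\le\bar g(x)+4/(\pi\omega)$.

Put $K=C\omega\exp(\omega^2/2)$, so that $K^2\le Cr$. Directly, $|g(0)|\le K$. Apply the second mean value theorem, with the increasing weight $\exp(u^2/2)$, to the integrals for $g'$ and $g''$. This yields
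$$
|g^{(k)}(x)|\le K(1+|x|)^{1-k},\qquad k=0,1,2.
$$
Let $x,y\ge0$. If $x\ge(1+y)/2$, then $|\partial_xH|\le CK^2(1+x+y)\le CK^2x$. If $x\le(1+y)/2$, then $1+|x\pm y|\asymp1+y$, so $|\partial_x^2H|\le CK^2$. Since $\partial_xH(0,y)=0$, again $|\partial_xH|\le CK^2x$.

Thus $H$ is $Cr$-Lipschitz as a function of $x^2$. Writing $\chi^2_{2k+3}$ as $\chi^2_{2k+1}$ plus an independent $\chi_2^2$ proves the sensitivity bound. ∎

**Proof of Proposition 2.** The derivative of (3) at $\mu$, in the direction of the point mass at $v$, is nonpositive. Therefore
$$
\sum_{e:\,v\in\tau(e)}L_e\,\phi(\mu_e)/\mu_e\le\sum_eL_e\phi(\mu_e)\le\Phi_t,
$$
which is the first claim.

For the second, put $y=P_e+Q_e+\mu_e$, so that $r_e\ge r(y)$. If $\phi(y)=y$, the minimum in the claim is at most $\phi(y)$. Otherwise $r(y)^2=z/\log(3+z)$ with $z=1/(ty)$, so $\log(3+r_e)\ge c\,w(y)$. In both cases the minimum is at most $C\phi(y)\le3C\phi(y/3)$. The numbers $y/3$ are the clade masses of $(P+Q+\mu)/3$, and summing finishes the proof. ∎

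**Proof of Theorem 1.** Write $D=D^0+D^1$ according to $E_0$ and $E_1$. Since $\mathbb E|X_e/n-P_e|\le2\min(P_e,\sqrt{P_e/n})$, Proposition 2 bounds the bias of $\hat D^0_{ij}$ by $C\Phi_t$. By the Efron–Stein inequality its variance is at most $Cd_T^2/n$, where $d_T$ is the height of $T$. This is at most $C\Phi_t^2$, because $\Phi_t\ge d_T\phi(1)$.

By Propositions 1 and 2, inserting or deleting one read changes $\hat D^1_{ij}$ by at most $C\Phi_t/\sqrt{nt}$. With independent $\mathrm{Pois}(n)$ numbers of reads, the same propositions bound its bias by $C\Phi_t$. Passing to exactly $n$ reads per sample takes at most $2\sqrt n$ insertions or deletions on average, so the bias remains at most $C\Phi_t$. McDiarmid's inequality now gives
$$
\mathbb P\big\{|\hat D^1_{ij}-D^1(P_i,P_j)|>(C+u)\Phi_t\big\}\le2\exp(-ctu^2),\qquad u>0. \tag{4}
$$
Let $\mathcal E$ be the largest of these errors over $i<j$. There are at most $\exp(2t)$ pairs, so $\mathbb E\mathcal E^2\le C\Phi_t^2$. Since $D^1$ satisfies the triangle inequality, $\hat c\le3\mathcal E$. This proves the risk bound, and the output is a sum of two metrics.

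For the $\ell_1$ assertion, replace $\hat D^1+\hat c$ by a matrix of the form $(D^1(Q_i,Q_j))$ that is nearest to $\hat D^1$ in the maximum norm. Its error is at most $2\mathcal E$, and the output is a sum of two $\ell_1$ metrics. ∎

### S.2 Proof of Proposition 3

We begin with two variables that are nearly equal, yet independent at low frequencies.

**Lemma 1.** *For each $\epsilon\in(0,1)$ there are a symmetric nondegenerate law $\alpha$ on $\mathbb R$ with finite fourth moment, a law $\nu$ on $\mathbb R^2$ with both marginals $\alpha$, and $K<\infty$ such that*
$$
\int|x-y|\,d\nu\le\epsilon\int|x|\,d\alpha,\qquad \nu\le K\,\alpha\otimes\alpha,
$$
*and the characteristic functions of $\nu$ and $\alpha\otimes\alpha$ agree on $[-1,1]^2$.*

*Proof.* Put $b=8/\epsilon$, and let $\theta>0$ be small. Let $\nu_0$ be the law of a uniform random sign times a vector that equals $\theta(b,-b)$ with probability $1/(1+b^2)$ and $\theta(1,1)$ otherwise. Its coordinates are uncorrelated and have a common law $\alpha_0$. Hence $\lambda=\nu_0-\alpha_0\otimes\alpha_0$ has zero marginals and annihilates all polynomials of degree at most three.

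Take a real Schwartz function $\psi$ whose Fourier transform equals one on $[-1,1]$, and put $f=\lambda*(\psi\otimes\psi)$. Let $q$ be the density proportional to $(1+x^2)^{-3}$. Taylor's theorem gives $|f|\le\beta^2q\otimes q$ with $\beta=C_b\theta^2$, where $C_b$ does not depend on $\theta\le1$. Define
$$
\alpha=(1-\beta)\alpha_0+\beta q,\qquad \nu=\alpha\otimes\alpha+(1-\beta)^2(\lambda-f).
$$
The claims about marginals and characteristic functions are immediate. Expanding,
$$
\nu=(1-\beta)^2\nu_0+\beta(1-\beta)(\alpha_0\otimes q+q\otimes\alpha_0)+\{\beta^2q\otimes q-(1-\beta)^2f\}.
$$
The last term lies between $0$ and $2\beta^2q\otimes q$, and the four atoms of $\nu_0$ are atoms of $\alpha\otimes\alpha$. So $0\le\nu\le K\alpha\otimes\alpha$ for some $K$. Finally, $\int|x-y|\,d\nu\le2\theta/b+O(\theta^2)$ and $\int|x|\,d\alpha\ge(1-\beta)\theta$. Take $\theta$ small. ∎

**Step 1: a base distribution.** Let $x_*\in(0,1)$ solve $nx_*w(x_*)=1$, and take $N=2^J\in[2/x_*,4/x_*)$. Then
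$$
\phi(1/N)=1/N,\qquad N\le4n\,w(1/N). \tag{5}
$$
Let $P^*$ attain $\Phi_t$. Form $P^0$ by putting mass $1/2$ at the root and mass $1/N$ at each of $N/2$ independent draws from $P^*$. Write $p_e=P^0_e$, so that $p_e\le1/2$.

If $NP^*_e\ge2$, the Paley–Zygmund inequality gives $\mathbb P(p_e\ge P_e^*/4)\ge1/8$. Otherwise $\mathbb P(p_e\ge1/N)\ge NP_e^*/4$. In both cases $\mathbb E\phi(p_e)\ge\phi(P_e^*)/32$. Fix a realization with
$$
S:=\sum_eL_e\sigma(p_e)\ge\Phi_t/32.
$$
All distributions constructed below vanish on clades with $p_e=0$, so we ignore those branches.

List the nodes in depth-first order and assign them consecutive intervals of $[0,1)$ with lengths $P^0_v$. Each clade becomes an interval $I_e$ of length $p_e$, which is a union of cells of length $1/N$. Let $\psi_1,\dots,\psi_{N-1}$ be the orthonormal Haar functions of levels $0,\dots,J-1$. For $\psi_j$ of level $\ell$ put
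$$
w_j=w(2^{-\ell}),\qquad c_{ej}=\int_{I_e}\psi_j,\qquad b_{ej}=c_{ej}/\sqrt{nw_j}.
$$
At level $\ell$ at most two $c_{ej}$ are nonzero, and each has modulus at most $\sqrt{p_e}\,2^{-|\ell+\log_2p_e|/2}$. By (2),
$$
\sum_j|c_{ej}|\,w_j^{\pm1/2}\le C\sqrt{p_e}\,w(p_e)^{\pm1/2}.
$$
Parseval's identity gives $p_e/2\le\sum_jc_{ej}^2\le\max_j|b_{ej}|\sum_j|c_{ej}|\sqrt{nw_j}$. Consequently
$$
c_1\sigma(p_e)\le\max_j|b_{ej}|\le\sum_j|b_{ej}|\le C_1\sigma(p_e). \tag{6}
$$
Apply Lemma 1 with $\epsilon=c_1/(16C_1)$, and write $a_k=\int|x|^kd\alpha$. These objects are universal.

**Step 2: perturbations.** Let $A\ge2$ and $\omega\ge1$ be parameters. The constants below do not depend on them. For $z\in\mathbb R^{N-1}$ set
$$
u_z=\sum_j\frac{z_j\psi_j}{\omega\sqrt{w_j}}.
$$
Let $W$ be the cell counts of a Poisson process on $[0,1)$ with intensity $(A\sqrt n+u_z)^2$, and let $|W|$ be their total.

If $|W|\ge n$, keep $n$ of the points at random, let $X$ be their node counts, and let $P$ be the distribution induced by the normalized intensity. Otherwise set $P=P^0$ and draw $X\sim\mathrm{Multi}(n;P^0)$. Thus $X$ is generated from $W$ alone, and $X\sim\mathrm{Multi}(n;P)$ given $(z,|W|)$.

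Since $\int u_z=0$, we have $P-P^0=\kappa(\Lambda z+\Xi)$, where
$$
(\Lambda z)_e=\frac2{A\omega}\sum_jb_{ej}z_j,\qquad \Xi_e=\frac{\int(1_{I_e}-p_e)u_z^2}{A^2n},\qquad \kappa=\frac{1\{|W|\ge n\}}{1+\int u_z^2/(A^2n)}.
$$
Let the $z_j$ be independent with law $\alpha$, and put $\Delta=S/(A\omega)$. By (6), $\|\Lambda z\|_*\le C\Delta$.

Write $\Xi_e=z^\top Gz/(A^2\omega^2n)$, where $G_{jk}=(w_jw_k)^{-1/2}\int(1_{I_e}-p_e)\psi_j\psi_k$. The squares of the Haar functions of level $\ell$ sum to the constant $2^\ell$, so $G$ has trace zero. Use the finite fourth moment, the inequality $2/(w_jw_k)\le w_j^{-2}+w_k^{-2}$, Bessel's inequality, (2) and (5), in that order:
$$
\mathbb E(z^\top Gz)^2\le C\sum_{j,k}G_{jk}^2\le Cp_e\sum_{\ell<J}\frac{2^\ell}{w(2^{-\ell})^2}\le\frac{Cp_eN}{w(1/N)^2}\le Cn^2\sigma(p_e)^2.
$$
Hence $\|\Xi\|_*\le C\Delta/A$. Similarly $\mathbb E\int u_z^2\le CN/w(1/N)\le Cn$, and Chebyshev's inequality gives $\mathbb P(|W|<n)\le2/A^2$. So $\mathbb E(1-\kappa)^2\le\mathbb E(1-\kappa)\le C/A^2$. We conclude that
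$$
\|P-P^0\|_*\le C\Delta,\qquad \mathbb E\|P-P^0-\Lambda z\|\le C\Delta/A. \tag{7}
$$

**Step 3: the triple.** From now on subscripts $1,2,3$ label vectors. Generate $(z_2,W_2)$ as in Step 2, and draw $z_2'$ from the posterior of $z_2$ given $W_2$. Draw $z_1$ from $z_2$, and $z_3$ from $z_2'$, coordinate by coordinate using the conditional law under $\nu$. Generate $W_1$ from $z_1$, $W_3$ from $z_3$, and each $X_i$ from $W_i$. Every draw uses fresh randomness.

Let $P_1,P_2,P_2',P_3$ be the distributions attached to $(z_1,W_1)$, $(z_2,W_2)$, $(z_2',W_2)$ and $(z_3,W_3)$. Set
$$
D_{12}=D(P_1,P_2),\qquad D_{23}=D(P_2',P_3),\qquad D_{13}=D(P_1,P_3).
$$
Property 1 holds by construction, since $(z_2',W_2)$ has the law of $(z_2,W_2)$. The second moment bound in property 2 follows from (7). By (6) and Lemma 1,
$$
\mathbb E\|\Lambda(z_1-z_2)\|=\mathbb E\|\Lambda(z_3-z_2')\|\le2C_1\epsilon a_1\Delta=c_1a_1\Delta/8.
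$$

Next fix $e$ and an index $j$ maximizing $|b_{ej}|$. Condition on all of $z_2$ except the sign of $z_{2j}$, which is uniform. The total variation distance between two Poisson processes is at most the $L_2$ distance between the square roots of their intensities. For the two signs, this is at most $2|z_{2j}|/\omega$. Since $z_2'$ is generated from $W_2$ alone, Le Cam's two-point bound gives
$$
\mathbb E|(\Lambda(z_2-z_2'))_e|\ge\frac{2|b_{ej}|}{A\omega}\Big(a_1-\frac{2a_2}\omega\Big).
$$
For $\omega\ge4a_2/a_1$ it follows that $\mathbb E\|\Lambda(z_2-z_2')\|\ge c_1a_1\Delta$. The triangle inequality and (7) now give
$$
\mathbb E(D_{13}-D_{12}-D_{23})\ge(c_1a_1/2-C/A)\Delta.
$$
Fixing a large universal $A$ proves property 2.

**Step 4: information.** The mutual information $I(W_1;W_2)$ is the divergence between two laws of $(W_1,W_2)$. Under the first, all coefficient pairs $(z_{2j},z_{1j})$ have law $\nu$. Under the second, they have law $\alpha\otimes\alpha$. We first change one pair $j$, holding the others fixed. Put $\omega_j=\omega\sqrt{w_j}$.

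For a function of $(W_1,W_2)$ bounded by one, let $f(x,y)$ be its expectation when that pair equals $(x,y)$. For complex $\zeta$,
$$
\sum_k\big|\exp(-\zeta^2)\zeta^{2k}/k!\big|=\exp\{2(\operatorname{Im}\zeta)^2\}.
$$
Multiplying over cells shows that $f$ extends to an entire function with
$$
|f(x,y)|\le\exp\big[2\{(\operatorname{Im}x)^2+(\operatorname{Im}y)^2\}/\omega_j^2\big].
$$
Cauchy's estimate with radius $\omega_j\sqrt k$ bounds every derivative of order $k$ on $\mathbb R^2$ by $(C\sqrt k/\omega_j)^k$.

Fix an integrable random vector $U$ in $\mathbb R^2$ whose characteristic function vanishes outside $[-1,1]^2$, and put $\mathcal Df=f-\mathbb Ef(\cdot+U)$. By Lemma 1, the convolution of $\nu-\alpha\otimes\alpha$ with the law of $U$ is zero. Therefore
$$
\Big|\int f\,d(\nu-\alpha\otimes\alpha)\Big|=\Big|\int\mathcal D^kf\,d(\nu-\alpha\otimes\alpha)\Big|\le2\Big(\frac{C\sqrt k}{\omega_j}\Big)^k.
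$$
Take $k=\lfloor c\omega_j^2\rfloor$ with $c$ small. Changing the law of pair $j$ thus changes the law of the counts, in $L_1$, by at most
$$
C\exp(-c\omega^2w_j). \tag{8}
$$

Fix $\theta\in(0,1)$, and let $B=2^{\ell_0}$ be the largest power of two not exceeding $1+\theta t$. Then $\theta t/2\le B\le2t$. Reveal the coefficient pairs of levels below $\ell_0$. There are at most $\theta t$ of them, and they contribute at most $\theta t\log K$ to the divergence. If no pairs remain, this bounds the whole divergence.

Otherwise, given the revealed pairs, the counts in the $B$ dyadic blocks of length $1/B$ are independent under both laws. Within one block, let $M_k$ be the law of the counts when levels $\ell_0,\dots,\ell_0+k-1$ use $\nu$ and the later levels use $\alpha\otimes\alpha$. The block contains $2^k$ functions of level $\ell_0+k$. By Lemma 1 and (8),
$$
dM_k/dM_0\le K^{2^k},\qquad \|M_{k+1}-M_k\|_1\le C2^k(3+\theta2^{k-1})^{-c\omega^2}.
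$$
The function $x\max(\log x,0)$ dominates $x\log x$, vanishes at one, and is $C2^k$-Lipschitz on $[0,K^{2^{k+1}}]$. Telescoping over $k$ and summing over blocks gives
$$
I(W_1;W_2)\le\theta t\log K+Ct\sum_{k\ge0}4^k(3+\theta2^{k-1})^{-c\omega^2}.
$$
Choose $\theta$ small and then $\omega$ large, depending only on $\eta$, to make this at most $\eta t/2$.

Since $W_1,W_2,W_3$ is a Markov chain, its divergence from the product of its marginals is $I(W_1;W_2)+I(W_2;W_3)\le\eta t$. Data processing gives property 3. Finally, $\Delta=S/(A\omega)\ge c(\eta)\Phi_t$. ∎

### S.3 Proofs of Theorems 2 and 3 and Corollary 1

The following is a form of the soft covering lemma of Wyner (1975).

**Lemma 2.** *Let $(U,Y)$ take finitely many values and have mutual information $I$. Let $Y_1,\dots,Y_k$ be independent copies of $Y$, independent of $(U,Y)$. If $0\le G\le1$ is symmetric in its last $k$ arguments, then*
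$$
|\mathbb EG(U,Y,Y_2,\dots,Y_k)-\mathbb EG(U,Y_1,\dots,Y_k)|\le C\sqrt{I/\log(k+2)}.
$$

*Proof.* Let $f$ be the density of $(U,Y)$ with respect to the product of its marginals. By symmetry, the left side is at most $\mathbb E|k^{-1}\sum_i\{f(U,Y_i)-1\}|$.

Put $b=9\sqrt k$. The function $f\log f-f+1$ has mean $I$ under the product law. It is at least $(f-1)^2/(2b)$ when $f\le b$, and at least $\frac12f\log b$ when $f>b$. Split $f-1$ accordingly and center both parts given $U$. Bounding the first part in $L_2$ and the second in $L_1$ gives $\sqrt{2bI/k}+4I/\log b$. The claim follows because its left side is also at most one. ∎

**Proof of Theorem 2.** Let $\hat D$ be metric with risk $R$. Averaging over relabelings of the samples, and over any internal randomization, preserves the metric property and does not increase the risk. We may therefore assume that $\hat D_{ij}$ is symmetric in the other $m-2$ samples. For $b>0$, the truncation $\hat D\wedge b$ is also metric.

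Apply $\hat D$ to the triple of Proposition 3 with $t=\log m$, together with $m-3$ independent copies of $X_1$. Let $\{i,j,l\}=\{1,2,3\}$. Property 3 implies $I(X_i,X_j;X_l)\le\eta\log m$. By Lemma 2, replacing $X_l$ by an independent copy changes $\mathbb E(\hat D_{ij}\wedge b)$ by at most $Cb\sqrt\eta$.

After this replacement, property 1 shows that the data follow the model under a prior for which the target is $D_{ij}$. The new expectation is then within $\sqrt R+\mathbb E(D_{ij}-b)_+\le\sqrt R+C_2\Delta^2/b$ of $\mathbb ED_{ij}$. Taking expectations in the triangle inequality for the original data gives
$$
c_2\Delta\le3\sqrt R+3C_2\Delta^2/b+Cb\sqrt\eta. \tag{9}
$$
Take $b=12C_2\Delta/c_2$ and a small universal $\eta$. Then $\sqrt R\ge c_2\Delta/6\ge c\Phi_t$. ∎

**Proof of Theorem 3.** Put $t=\log(1/\delta)$. By (4) there is $C_3$ such that the error of each $\hat D^1_{ij}$ exceeds $C_3\Phi_t$ with probability at most $\delta/3$. The pairwise estimator $\hat D^0+(\hat D^1+3C_3\Phi_t)_+$ therefore has violation probability at most $\delta$ and risk at most $C\Phi_t^2$.

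For the lower bound, let $p$ be the probability of a violation for the triple in Proposition 3. Under the product of its marginals, that probability is at most $\delta$. Data processing gives $pt-\log2\le\eta t$. By property 1, inequality (9) holds with its last term replaced by $bp\le b(\eta+1/t)$. Take $b$ as before, and $\eta$ and $\delta_0$ small. ∎

**Proof of Corollary 1.** Put $t=\log m$ and $x_0=h/s$. The rate (1) equals $s^2\sigma(x_0)^2$, and the assumption on $n$ says that $\phi(x_0)=\sigma(x_0)$.

By (2), $\phi(x)\le C\sigma(x_0)\{1+(x/x_0)^{3/4}\}$. Let generation $i\le d$ contain $n_i\le2^i$ branches. Their clades are disjoint, so $\sum P_e^{3/4}\le n_i^{1/4}$ over that generation. At most $h$ generations have $i>\log_2s$, so Hölder's inequality gives $\sum_in_i^{1/4}\le Ch^{3/4}s^{1/4}$. Hence $\Phi_t\le CMs\,\sigma(x_0)$.

Conversely, let $l=\lfloor\min(h,s/4)\rfloor$, which has order $h$. Let $N$ be the largest power of two with $4Nl\le s$. Take a complete binary tree with $N$ leaves and attach a path of $l$ branches to each leaf, all branches having length one. This tree belongs to $\mathcal T(s,d)$. The uniform distribution on its tips gives $\Phi_t\ge Nl\,\phi(1/N)\asymp s\,\phi(x_0)$. Now apply Theorems 1 and 2. ∎

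### S.4 Proof of Theorem 4

Put $\varepsilon=(s/n)^{1/4}$ and $\Gamma=\max_P\sum_eL_e\sqrt{P_e}$. We repeatedly use that, for any distribution $P$,
$$
\mathbb E\xi_e^2\le a^2P_e\ \text{ for all }e\quad\Longrightarrow\quad\|\xi\|_*\le a\Gamma. \tag{10}
$$
In particular $\gamma\le\Gamma$. Averaging a maximizer for $\Gamma$ with the point mass at the root shows that $\gamma\ge c\Gamma$. We realize $B_P=\sqrt P\,Z-\langle\sqrt P,Z\rangle P$, where $Z$ is standard normal in $\mathbb R^V$ and roots and products are coordinatewise.

**Lemma 3.** *Let $Y\sim\mathrm{Multi}(n;\Pi)$ given $\Pi$, where either $\Pi\sim\mathrm{Dirichlet}(aP)$ with $a\ge n$, or $\Pi=P$ and $a=\infty$. There is a coupling with*
$$
\big\|Y-nP-\sqrt{n(1+n/a)}\,B_P\big\|_*\le C\varepsilon\sqrt n\,\Gamma.
$$

*Proof.* We use the following result of Rio (2009); see also Bonis (2020, equation (1)). If $\xi_1,\dots,\xi_k$ are i.i.d. with mean zero and variance one, then $k^{-1/2}\sum\xi_i$ can be coupled to a standard normal variable with mean squared difference at most $C\mathbb E\xi_1^4/k$. Letting $k\to\infty$, an infinitely divisible variable with cumulants $\kappa_2,\kappa_4$ can be coupled to a normal variable of the same mean and variance, with mean squared difference at most $C\kappa_4/\kappa_2$.

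Take independent $G_v\sim\mathrm{Gamma}(aP_v,1)$ and $W_v\sim\mathrm{Pois}(nG_v/a)$ given $G_v$, and let $\Pi=G/\sum_vG_v$. If $a=\infty$, take $W_v\sim\mathrm{Pois}(nP_v)$. Each $W_v$ is infinitely divisible with $\kappa_4\le13\kappa_2$. With $b^2=n(1+n/a)$ we may therefore write
$$
W_v=nP_v+b\sqrt{P_v}Z_v+\zeta_v,
$$
where the $\zeta_v$ are independent and centered, with variances at most $C$. Put $N=\sum_vW_v$. Then $W-NP-bB_P=\zeta-(\sum_v\zeta_v)P$, which has $\|\cdot\|_*$ norm at most $C\sqrt s\,\Gamma$ by (10).

The vector $\Pi$ is independent of $N$, and $W\sim\mathrm{Multi}(N;\Pi)$ given both. Obtain $Y$ from $W$ by deleting random reads or adding draws from $\Pi$. Then
$$
\mathbb E\{Y_e-W_e-(n-N)P_e\}^2\le\mathbb E\big\{|n-N|+(n-N)^2/a\big\}P_e\le C\sqrt n\,P_e.
$$
Apply (10) and the inequality $\sqrt s+n^{1/4}\le2\varepsilon\sqrt n$. ∎

**The risk of UniFrac.** Its error is at most $\|(X_1-nP_1)-(X_2-nP_2)\|/n$. The sum of the covariances of $B_{P_1}$ and $B_{P_2}$ is dominated by twice that of $B_{(P_1+P_2)/2}$. Lemma 3 and Jensen's inequality therefore bound the root of its risk by $(\sqrt2\gamma+C\varepsilon\Gamma)/\sqrt n$.

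**A nearly straight chain of replicates.** We use the random walk on data sets obtained by posterior resampling, which Diakonikolas et al. (2025) employed for lower bounds on replicable testing. We make its steps persist in one direction, as in the over-relaxation of Adler (1981).

Let $P^*$ attain $\gamma$, put $\beta=\sqrt{sn}$, and let $\Pi\sim\mathrm{Dirichlet}(\beta P^*)$. Call $(X,X')$ a *replicate pair* if it has the law of two conditionally independent $\mathrm{Multi}(n;\Pi)$ vectors. Given $X=x$, the law of $X'$ is that of Lemma 3 with $a=n+\beta$ and mean
$$
\bar x=x-\frac\beta{n+\beta}(x-nP^*).
$$
Couple two draws $X^-,X^+$ from this law to opposite Gaussian vectors. Lemma 3 gives $\|X^-+X^+-2\bar x\|_*\le C\varepsilon\sqrt n\,\Gamma$.

Start with a replicate pair $(X_0,X_1)$. Given $(X_{i-1},X_i)$, take $x=X_i$ and draw $X_{i+1}$ from the law of $X^+$ given $X^-=X_{i-1}$. Replicate pairs are exchangeable, so by induction every $(X_i,X_{i+1})$ is a replicate pair. By (10), $\|X_i-nP^*\|_*\le Cn\Gamma/\sqrt\beta$. Since $\sqrt\beta=\varepsilon\sqrt n$, it follows that
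$$
\|X_{i+1}-2X_i+X_{i-1}\|_*\le C\varepsilon\sqrt n\,\Gamma. \tag{11}
$$

To find the length of a step, write
$$
B_P-B_Q=(\sqrt P-\sqrt Q)Z-\langle\sqrt P-\sqrt Q,Z\rangle P-\langle\sqrt Q,Z\rangle(P-Q).
$$
Applying (10) to each term, with Cauchy–Schwarz for the last, gives $\|B_P-B_Q\|_*\le4\Gamma\|\sqrt P-\sqrt Q\|_2$. Moreover,
$$
\mathbb E\|\sqrt\Pi-\sqrt{P^*}\|_2^2\le\sum_{v:P_v^*>0}\operatorname{Var}(\Pi_v)/P_v^*\le s/\beta=\varepsilon^2.
$$
Lemma 3, applied given $\Pi$, now yields $\|X_1-X_0\|_*\ge\sqrt{2n}\,\gamma-C\varepsilon\sqrt n\,\Gamma$. Summing (11) twice gives
$$
\|X_k-X_0\|_*\ge k\sqrt{2n}\,\gamma-Ck^2\varepsilon\sqrt n\,\Gamma. \tag{12}
$$

**The lower bound.** Draw $P$ and $Q$ from the posteriors of $\Pi$ given $X_0$ and given $X_k$, respectively. By (10), $\|nP-X_0\|_*$ and $\|nQ-X_k\|_*$ are at most $\sqrt n\,\Gamma$. Draw fresh independent samples $Y\sim\mathrm{Multi}(n;P)$ and $Y'\sim\mathrm{Multi}(n;Q)$.

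Let $R=R(\hat D)$. All $k+2$ consecutive pairs in $Y,X_0,\dots,X_k,Y'$ are replicate pairs. The true distance for such a pair is zero, so $\hat D$ has $L_2$ norm at most $\sqrt R$ on each. Also $\hat D(Y,Y')-D(P,Q)$ has $L_2$ norm at most $\sqrt R$. The triangle inequality for $\hat D$ therefore gives $\|P-Q\|_*\le(k+3)\sqrt R$. Together with (12) and $\Gamma\le C\gamma$, this yields
$$
\sqrt{nR}\ge\frac{\sqrt2\,k-C(1+k^2\varepsilon)}{k+3}\,\gamma.
$$
Taking $k=\lceil\varepsilon^{-1/2}\rceil$ completes the proof. ∎
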